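# Learning without Communication over Decision-Dependent Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

When several companies train models on a distribution that reacts to all of them, each company usually sees only its own samples. We ask how close their deployed models can stay to the stable point under this restriction. We study $n$ models that estimate a Gaussian mean which moves with their average decision, at distance $\lambda$ from the stability threshold. Over all learning rules, the smallest cumulative squared error per model grows as $R^*\log T$, and we prove that

$$R^*\asymp\frac{\log n}{\log(1+n\lambda^2\log n)}.$$

The leading constant is one when $n\to\infty$ and $n\lambda^2\log n$ tends to zero or infinity. For $\lambda=n^{-1/2}$, the optimal coefficient is asymptotic to $\log n/\log\log n$, while stochastic gradient descent pays order $\sqrt n$ and the known efficiency bound is at most $2$. A restarted gradient method attains the optimum. The matching lower bound covers nonlinear and randomized rules, including those that use the distribution to send messages.

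**Keywords:** Performative Prediction, Decentralized Learning, Lower Bounds.

## 1. Introduction

A deployed model may change the data on which it is later retrained. Perdomo et al. (2020) formalized this as performative prediction, and Mendler-Dünner et al. (2020) analyzed stochastic gradient descent for it. Yuan and Gao (2022) considered two models acting on one distribution, and left three or more models for future work. In their Repeated Stochastic Gradient Descent (RSGD), each model draws its own sample and never sees the other's sample or parameter. The shared distribution is therefore the only channel between the models. What is the best learning rule under this restriction, and what does the restriction cost?

Narang et al. (2023) gave convergence rates for many players, and Li et al. (2022) studied agents that exchange parameters over a network. Cutler et al. (2024) proved that *averaged* stochastic gradient iterates are asymptotically optimal estimators of the stable point. Those averages are reported but never deployed, so their result does not determine the error of the models actually in use.

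The closest lower bound is due to Mahrous and Di Pietro (2026). They consider learners with private observations in a rank-one Gaussian problem, and prove linear loss over a finite horizon above the stability threshold. Their argument also applies to a centralized learner. We work below the threshold and isolate a cost that disappears when samples are pooled.

Our error criterion comes from Lai and Robbins (1979), who treated one learner. Our distribution is a standard model of self-referential learning in economics, where strong feedback is known to slow down least squares (Marcet and Sargent, 1995). Signaling through costly actions goes back to Witsenhausen (1968), and learning from aggregated actions was studied by Vives (1993). Lee et al. (2021) studied estimation over an additive channel with a central receiver, which our problem lacks.

Our contributions are the following.

- We determine the optimal coefficient $R^*$ up to absolute constants for all $n$ and $\lambda$, and asymptotically exactly for large $n$ outside one transition regime.
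- We show that RSGD can lose a polynomial factor under every deterministic schedule of step sizes at most $1/2$, and that occasional restarts remove this loss.
- We prove a lower bound for all rules without communication. It shows that the optimal accuracy of reported estimates cannot in general be achieved by deployed models.

Section 2 states the problem and the main theorem. Sections 3 and 4 analyze RSGD and its restarted version, Section 5 gives the lower bounds, and Section 6 concludes. Complete proofs are in the appendices.

## 2. Learning with $n$ Models from Private Samples

Consider $n\ge2$ models with parameters $\theta=(\theta^1,\dots,\theta^n)\in\mathbb R^n$ and average $\bar\theta$. The losses and the distribution are

$$\ell_i(z;\theta^i)=\tfrac12(\theta^i-z)^2,\qquad \mathcal D(\theta)=\mathcal N(\mu+\rho\bar\theta,1),$$

where $\rho\in[0,1)$ is known and $\mu$ is unknown. Write $\lambda=1-\rho$. A point is *stable* if every model minimizes its risk under the distribution that this point induces. The unique stable point is $\theta_{\rm DS}=(h,\dots,h)$ with $h=\mu/\lambda$.

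Each loss is $1$-jointly smooth and $1$-strongly convex, and $\mathcal D$ is $\epsilon$-Lipschitz in Wasserstein distance with $\epsilon=\rho/\sqrt n$. Thus $\lambda$ is the $n$-model version of the margin $\gamma_{\min}-\epsilon\tilde\beta$ in Theorem 15 of Yuan and Gao (2022), with $\tilde\beta=\sqrt n$.

In round $t\ge1$, the models deploy $\theta_t$ and model $i$ observes

$$z_t^i=\lambda h+\rho\bar\theta_t+\xi_t^i,\tag{1}$$

where the $\xi_t^i$ are independent standard Gaussians.

**Definition 1** *A protocol is a family of measurable rules $\theta_t^i=f_t^i(z_1^i,\dots,z_{t-1}^i,U)$, where the random seed $U$ is shared by all models and is independent of $h$ and the noise.*

The rules may differ between models and may depend on $n$ and $\rho$.

**Definition 2** *For $h\sim\mathcal N(0,1)$, the cumulative error per model and the error coefficient of a protocol are*

$$C_T=\frac1n\sum_{t=1}^T\mathbb E\|\theta_t-\theta_{\rm DS}\|_2^2,\qquad R=\limsup_{T\to\infty}\frac{C_T}{\log T}.$$

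*Denote by $R^*(n,\lambda)$ the infimum of $R$ over all protocols.*

The prior is needed only for the lower bounds. Our upper bounds hold for each fixed $h$.

**Theorem 3** *Let $x=n\lambda^2\log n$. There are absolute constants $c_1,c_2>0$ such that, for all $n\ge2$ and $\lambda\in(0,1]$,*

$$c_1\frac{\log n}{\log(1+x)}\le R^*(n,\lambda)\le c_2\frac{\log n}{\log(1+x)}.$$

*If $n\to\infty$ and either $x\to0$ or $x\to\infty$, then*

$$R^*(n,\lambda)=(1+o(1))\frac{\log n}{\log(1+x)}.$$

The proof in Appendix B.5 combines the results of Sections 3–5.

For comparison, Theorem 4.2 of Cutler et al. (2024) gives the averaged iterates the asymptotic covariance $(I-\frac\rho n\mathbf 1\mathbf 1^{\mathrm T})^{-2}/t$. If this accuracy could be deployed, the coefficient would be $1-1/n+1/(n\lambda^2)$. The table lists the asymptotic coefficients for $\lambda=n^{-\alpha}$.

| | $0<\alpha<1/2$ | $\alpha=1/2$ | $1/2<\alpha<1$ |
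|---|---|---|---|
| Pooled samples | $n^{2\alpha-1}$ | $1$ | $n^{2\alpha-1}$ |
| Reported averages | $1$ | $2$ | $n^{2\alpha-1}$ |
| **Best protocol** | $\dfrac1{1-2\alpha}$ | $\dfrac{\log n}{\log\log n}$ | $n^{2\alpha-1}$ |
| Best RSGD | $\Theta(n^\alpha)$ | $\Theta(\sqrt n)$ | $\Theta(n^\alpha)$ |

In the last column, the lack of communication costs nothing to first order. In the middle column it costs an unbounded factor, even though each model can privately compute an estimate of optimal order.

## 3. Analysis on Repeated Stochastic Gradient Descent

We begin with the method of Yuan and Gao (2022), written for our losses.

**Definition 4** *Given deterministic step sizes $\eta_t\in(0,1/2]$, RSGD starts from $\theta_1=0$ and updates $\theta_{t+1}^i=\theta_t^i-\eta_t(\theta_t^i-z_t^i)$.*

**Theorem 5** *For every choice of step sizes, RSGD has $R\ge(1-1/n)/(8\lambda)$. For $\eta_t=(\lambda t+8/\lambda)^{-1}$, it has*

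$$R=\frac{1-1/n}{\lambda(2-\lambda)}+\frac1{n\lambda^2}.$$

The latter step size is the one prescribed by Yuan and Gao. Every protocol has $R\ge1/(n\lambda^2)$ by Theorem 8, so their choice is optimal for RSGD up to a constant. Intuitively, the average of the models needs steps of order $1/(\lambda t)$ to converge quickly, and such steps let private noise drive the models apart. Appendix B.1 contains the proof.

## 4. Stochastic Gradient Descent with Restarts

We can correct the average and reconcile the models at separate times. Occasionally, each model takes a Newton step based on its own history. These steps are individually noisy, but their average is exactly the maximum likelihood estimate from all samples. Between restarts, gradient steps pull each model toward this average through the shared distribution.

**Definition 6** *Given $q>1$ and $\kappa>0$, let $t_0=1$ and $t_{k+1}=\lceil qt_k\rceil$. Restarted RSGD starts from $\theta_1=0$ and updates*

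$$\theta^i_{t_k+1}=\frac1{\lambda t_k}\sum_{s\le t_k}(z_s^i-\rho\theta_s^i),\qquad
\theta_{t+1}^i=\theta_t^i-\frac{\theta_t^i-z_t^i}{\kappa\lambda^2t_k+t-t_k}\quad(t_k<t<t_{k+1}).$$

**Theorem 7** *Let*

$$\Lambda=\log\Big(1+\frac{q-1}{\kappa\lambda^2}\Big),\qquad c_q=2+\frac{4\sqrt{q-1}}{\sqrt q-1}.$$

*If $2\kappa\lambda\Lambda\le\sqrt q-1$, then Restarted RSGD has*

$$R\le\frac1{\log q}\left(\Lambda+\kappa c_q^2+\Big(1+\frac1\kappa\Big)\frac{q-1}{n\lambda^2}\right).$$

The first two terms pay for reconciling the models after a restart. The last pays for using an aging estimate. When $x\to\infty$, the choice $\kappa=1$, $q=x/\log x$ attains the value in Theorem 3.

The proof in Appendix B.2 does not use Gaussianity. It only needs noises that, given the past, are independent, centered and of second moment at most one. It also applies to vector parameters with data mean $\mu+\mathbf B\bar\theta$ and $\|\mathbf B\|\le\rho$. In that case the restart averages $(I-\mathbf B)^{-1}(z_s^i-\mathbf B\theta_s^i)$.

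## 5. Analysis on Arbitrary Protocols

Two lower bounds follow from standard information arguments, given in Appendix B.3.

**Theorem 8** *Every protocol has $R\ge\max\{1,\,1/(n\lambda^2)\}$.*

These bounds give only a constant at $\lambda=n^{-1/2}$. The next theorem is the main step of this work.

**Theorem 9** *Fix $c>0$. If $n\to\infty$, $x\to\infty$ and $\lambda\le n^{-c}$, then*

$$R^*(n,\lambda)\ge(1-o(1))\frac{\log n}{\log x}.$$

Hence no coding scheme, quantization or division of roles improves on Restarted RSGD to first order.

**Proof sketch of Theorem 9.** Reveal all past samples to all models, and consider the next $L\approx\log x$ units of logarithmic time. A good protocol must learn more about $h$ in this window, although the direct effect of $h$ on one model's samples is tiny. The models must therefore amplify this effect through the distribution.

We show that a cumulative error $Y$ amplifies the squared signal by at most about $e^{Y}$. The signal that arrives $u$ units before the end of the window has squared size about $\lambda^2e^{-u}$. So the last $u$ units cost about $\log(1/\lambda^2)+u$ or more, for some $u\le L$. Covering time by such intervals gives the result. Appendix B.4 gives the full proof. □

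To bound the amplification, we condition on the samples of a random half of the models. This borrows from the relative entropy method for mean-field limits (Jabin and Wang, 2016) and from correlation rounding (Raghavendra and Tan, 2012). Our argument needs neither boundedness nor continuity of the rules, and it yields the exact constant in the exponent.

## 6. Conclusion

We have determined the cost of private samples in a basic problem with many interacting models, and a simple restart rule attains it. The lower bound applies to any problem class containing this Gaussian family. The upper bound is limited to location families with known feedback. All statements take $T\to\infty$ before $n\to\infty$. The exact constant remains open for fixed $n$ and for $x$ of constant order, as does the optimal coefficient for unknown nonlinear feedback.

## Appendix A. Notation and Standard Facts

We write $\langle\cdot\rangle$ for the average over $i\in[n]$ and $\langle\cdot\rangle_K$ for the average over $i\in K$. With $d_t^i=\theta_t^i-\bar\theta_t$, we have

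$$\langle(\theta_t-h)^2\rangle=(\bar\theta_t-h)^2+\langle d_t^2\rangle.\tag{2}$$

**(F1)** Let $K$ be a uniformly random subset of $[n]$ of fixed size at least $n/3$, independent of the random vectors $\phi^1,\dots,\phi^n$. The variance formula for sampling without replacement gives
$$\mathbb E\|\langle\phi\rangle_K-\langle\phi\rangle\|^2\le\frac3n\,\mathbb E\langle\|\phi\|^2\rangle.$$

**(F2)** If $P$ has marginals $P_i$, then $\sum_i\mathrm{KL}(P_i\|Q_i)\le\mathrm{KL}(P\|\otimes_iQ_i)$.

**(F3)** The Hellinger distance $H(P,P')=\|\sqrt{dP}-\sqrt{dP'}\|_{L^2}$ is a metric that does not increase under marginalization. It satisfies $H^2\le\mathrm{KL}$ and $H(\mathcal N(M,I),\mathcal N(M',I))\le\|M-M'\|/2$.

**(F4)** For laws $P_i,P_i'$ and functions $\psi_i$, with averages over any index set,

$$\Big|\Big\langle\int\psi_i\,dP_i-\int\psi_i\,dP_i'\Big\rangle\Big|\le\big\langle H^2(P_i,P_i')\big\rangle^{1/2}\Big\langle2\int\psi_i^2\,d(P_i+P_i')\Big\rangle^{1/2}.$$

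This follows by factoring $dP-dP'$ as a difference of squares and applying the Cauchy–Schwarz inequality.

**(F5)** (Chung, 1954.) If $b_t\ge0$ and $b_{t+1}=(1-\frac{a+o(1)}t)b_t+\frac{b+o(1)}{t^2}$ with $a>1$ and $b>0$, then $tb_t\to b/(a-1)$.

## Appendix B. Proofs

### B.1 Proof of Theorem 5

By (1), RSGD satisfies

$$d_{t+1}^i=(1-\eta_t)d_t^i+\eta_t(\xi_t^i-\bar\xi_t),\qquad
\bar\theta_{t+1}-h=(1-\lambda\eta_t)(\bar\theta_t-h)+\eta_t\bar\xi_t.\tag{3}$$

Thus $\mathbb E\langle d_t^2\rangle=(1-1/n)V_t$, where $V_1=0$ and $V_{t+1}=(1-\eta_t)^2V_t+\eta_t^2\le1$. For the stated step size, (F5) gives $tV_t\to1/(\lambda(2-\lambda))$ and $t\,\mathbb E(\bar\theta_t-h)^2\to1/(n\lambda^2)$. The formula for $R$ follows from (2).

For general step sizes, assume $R<\infty$. Put $a_t=-\log(1-\eta_t)\le(2\log2)\eta_t$ and $G_T=\sum_{t=2}^{T-1}a_t$. We have

$$\mathbb E[\bar\theta_t-h\mid h]=-h\prod_{s<t}(1-\lambda\eta_s),\qquad 1-\lambda\eta_s\ge e^{-\lambda a_s}.$$

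Hence $C_T\ge Te^{-2\lambda(G_T+a_1)}$, which forces $G_T\ge(1-o(1))\log T/(2\lambda)$. For $t\ge2$,

$$\frac{\eta_t^2}{V_{t+1}}\le-\log\Big(1-\frac{\eta_t^2}{V_{t+1}}\Big)=2a_t+\log\frac{V_{t+1}}{V_t}.$$

Summing and using the Cauchy–Schwarz inequality gives, for large $T$,

$$\sum_{t=2}^{T-1}V_{t+1}\ge\frac{\big(\sum_{t=2}^{T-1}\eta_t\big)^2}{2G_T+\log(1/V_2)}\ge\frac{G_T}4,$$

because $8(\log2)^2<4$. Therefore $R\ge(1-1/n)/(8\lambda)$. □

### B.2 Proof of Theorem 7

Write $\tau_k=\kappa\lambda^2t_k$, $N_k=t_{k+1}-t_k$ and $\Lambda_k=\log(1+N_k/\tau_k)$, so that $\Lambda_k\to\Lambda$. Epoch $k$ consists of the rounds $t_k+1,\dots,t_{k+1}$. By (1),

$$\theta^i_{t_k+1}=h+\frac1{\lambda t_k}\sum_{s\le t_k}(\xi_s^i-\rho d_s^i).\tag{4}$$

*The average.* Since $\langle d_s\rangle=0$, equation (4) gives $\mathbb E(\bar\theta_{t_k+1}-h)^2\le1/(n\lambda^2t_k)$. By (3), the gradient steps of the epoch add at most $\frac1n\sum_{j\ge1}(\tau_k+j)^{-2}\le1/(n\tau_k)$ to this quantity. The average therefore contributes at most

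$$\frac{(1+1/\kappa)N_k}{n\lambda^2t_k}\longrightarrow\Big(1+\frac1\kappa\Big)\frac{q-1}{n\lambda^2}\tag{5}$$

to the error of the epoch.

*The disagreement.* Here let $V_t=\mathbb E\langle d_t^2\rangle$ and $\Gamma_k=t_k^{-1/2}\sum_{s\le t_k}\sqrt{V_s}$. Minkowski's inequality in (4), followed by (3), gives

$$\sqrt{V_{t_k+1}}\le\frac{1+\Gamma_k}{\lambda\sqrt{t_k}},\qquad
V_{t_k+1+j}\le\frac{\tau_k^2V_{t_k+1}+j}{(\tau_k+j)^2}\quad(0\le j<N_k).\tag{6}$$

The sum of $\sqrt{V_t}$ over the epoch is thus at most $\sqrt{V_{t_k+1}}(1+\tau_k\Lambda_k)+2\sqrt{N_k}$. As $k\to\infty$, this yields

$$\sqrt q\,\Gamma_{k+1}\le\Gamma_k+(1+\Gamma_k)(\kappa\lambda\Lambda+o(1))+2\sqrt{q-1}+o(1).$$

Since $\kappa\lambda\Lambda\le(\sqrt q-1)/2$, we obtain $\limsup_k(1+\Gamma_k)\le c_q$. By (6), the sum of $V_t$ over the epoch is at most

$$(1+\tau_k)V_{t_k+1}+\Lambda_k\le\kappa c_q^2+\Lambda+o(1).\tag{7}$$

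There are $(1+o(1))\log T/\log q$ epochs up to round $T$. Adding (5) and (7) proves the theorem. □

### B.3 Proof of Theorem 8

An observer of $U$ and of all samples up to round $s$ knows all deployed parameters. By (1), the posterior of $h$ is Gaussian with variance $1/(1+n\lambda^2s)$. No model has a smaller mean squared error in round $s+1$, so $R\ge1/(n\lambda^2)$.

For the other bound, assume that every $C_T$ is finite. Note that

$$z_t^i-\theta_t^i=\xi_t^i-\lambda(\bar\theta_t-h)-d_t^i.$$

The chain rule and the Gaussian maximum entropy bound give

$$I(h;z^i_1,\dots,z_T^i\mid U)\le\frac12\sum_{t\le T}\mathbb E\big(\lambda(\bar\theta_t-h)+d_t^i\big)^2.$$

By (2), the right side averages over $i$ to at most $C_T/2$. The Gaussian rate-distortion bound shows that the left side is at least $-\frac12\log\mathbb E(\theta_{T+1}^i-h)^2$. Jensen's inequality now gives $C_{T+1}-C_T\ge e^{-C_T}$. Hence $e^{C_{T+1}}\ge e^{C_T}+1$, and $C_T\ge\log T$. □

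### B.4 Proof of Theorem 9

Set

$$\nu=\log n,\quad A=\log\frac1{\lambda^2},\quad y=\log x,\quad L=\Big\lceil y-\frac12\log y\Big\rceil,\quad w=\frac{e^L}{n\lambda^2}.$$

For large $n$, these satisfy

$$A\ge2c\nu,\qquad L\le y\le2\nu,\qquad 1\le\frac\nu{\sqrt y}\le w\le\frac{e\nu}{\sqrt y}\le\nu,\qquad e^{A+L}=nw.\tag{8}$$

It suffices to consider a protocol with $R\le\nu/y$. Every $o(1)$ below refers to $n\to\infty$, uniformly over the protocol and the index $j$.

Let $I_j$ be the set of rounds in $(e^{j-1},e^j]$, and define

$$Y_{j,u}=\sum_{e^{j-u}<t\le e^j}\langle(\theta_t-h)^2\rangle,\qquad v_j=\frac1{1+n\lambda^2\lfloor e^{j-L}\rfloor}.$$

Call $j>L$ *regular* if

$$|I_j|\ge e^j/2,\qquad w/2\le v_je^j\le2w,\qquad\mathbb EY_{j,1}\le wy^{-1/4},\qquad\mathbb EY_{j,L}\le\nu^2.$$

The first two conditions hold for all large $j$. By Markov's inequality, the irregular indices have upper density at most

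$$Ry^{1/4}/w+RL/\nu^2\le y^{-1/4}+1/\nu=o(1).$$

**Lemma 10** *Fix $\delta\in(0,1/2)$. For every regular $j$, with probability $1-o(1)$ there is $u\in[L]$ such that $Y_{j,u}\ge(1-2\delta)(A+u)$.*

We first deduce the theorem. Call $j>L$ *costly* if such a $u$ exists. Take the largest costly $j\le J$ and select its interval $\{j-u+1,\dots,j\}$. Repeat with the largest costly index to the left of this interval. The selected intervals are disjoint and cover all costly indices up to $J$.

Since $A+u\ge u(1+A/L)$, the error up to round $e^J$ is at least $(1-2\delta)(1+A/L)$ times the number of these indices. Taking expectations, letting $J\to\infty$ and using (8), we get

$$R\ge(1-2\delta-o(1))\frac{A+L}L\ge(1-2\delta-o(1))\frac\nu y.$$

Since $\delta$ is arbitrary, Theorem 9 follows.

**Proof of Lemma 10.**

*Step 1: Centering and truncation.* Let $J_u$ be the set of rounds in $(e^{j-u},e^j]$. All vectors below are indexed by $J_L$. Let $F$ consist of $U$ and all samples before $J_L$. As in B.3, $h$ given $F$ has law $\mathcal N(m,v)$, where $v=v_j$ and $m$ depends on $F$. Put

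$$g=h-m,\qquad a_t^i=\theta_t^i-m,\qquad S_t=\lambda g+\rho\langle a_t\rangle,\qquad X_t^i=z_t^i-m=S_t+\xi_t^i.$$

The quantity $Q=\langle\|a\|^2\rangle$ satisfies $\mathbb EQ\le2\nu^2+4w\le3\nu^2$.

Let $B=n/\nu^6$. Define $b_t^i=a_t^i$ if $\sum_{s\in J_L,\,s\le t}(a_s^i)^2\le B$, and $b_t^i=0$ otherwise. This truncation is used only in the analysis and does not alter the protocol. For fixed $F$, both $a_t^i$ and $b_t^i$ are fixed functions of the coordinates of $X^i$ before $t$. Moreover,

$$\|b^i\|^2\le B,\qquad\mathbb E\|\langle a\rangle-\langle b\rangle\|\le\mathbb E\big\langle\|a\|\,\mathbf 1\{\|a\|^2>B\}\big\rangle\le\frac{\mathbb EQ}{\sqrt B}\le\frac{3\nu^5}{\sqrt n}.\tag{9}$$

*Step 2: Conditioning on half of the models.* Draw a uniform subset $K$ of size $\lfloor n/2\rfloor$, independently of everything else, and let $N$ be its complement. Let $W=(F,K,g,(X^i)_{i\in K})$. For $i\in N$, fix a version $P_i$ of the law of $X^i$ given $W$. Define the following functions of $W$:

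$$M_t=\lambda g+\rho\langle a_t\rangle_K,\qquad p_t=\Big\langle\int b_t^i\,dP_i\Big\rangle_N,\qquad r_t=\Big\langle\int(b_t^i)^2dP_i\Big\rangle_N,$$

$$\zeta_t=M_t-\lambda g-\rho p_t,\qquad r(J_u)=\sum_{t\in J_u}r_t.$$

We need three estimates.

First, given $(F,K,g)$, compare the true process with the one in which every $X_t^i$ has conditional mean $M_t$ instead of $S_t$. By the chain rule over time, the expected KL divergence of the true process from this one is $\frac n2\mathbb E\|S-M\|^2$. In the comparison process, the vectors $X^i$ with $i\in N$ are independent with law $\mathcal N(M,I)$ given $W$. Conditioning on $(X^i)_{i\in K}$ by the chain rule, and then using (F2) and (F1), gives

$$\mathbb E\big\langle\mathrm{KL}(P_i\|\mathcal N(M,I))\big\rangle_N\le\frac n{2|N|}\mathbb E\|S-M\|^2\le\frac{9\nu^2}n.\tag{10}$$

Second, $\zeta=\rho\,\mathbb E[\langle a\rangle_K-\langle b\rangle_N\mid W]$. By (9) and two uses of (F1),

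$$\mathbb E\|\zeta\|\le\frac{6\nu+3\nu^5}{\sqrt n}\le\frac{9\nu^5}{\sqrt n}.\tag{11}$$

Third, fix $u$ and put $\phi^i=\sum_{t\in J_u}(b_t^i)^2$. Then $\mathbb E\langle\phi^2\rangle\le B\,\mathbb EQ\le3n/\nu^4$. Since $\langle\phi\rangle_K$ is determined by $W$,

$$r(J_u)-\langle\phi\rangle=\mathbb E[\langle\phi\rangle_N-\langle\phi\rangle_K\mid W]+\langle\phi\rangle_K-\langle\phi\rangle.$$

By (F1), this has expected absolute value at most $9/\nu^2$. Also, $\langle\phi\rangle^{1/2}\le\sqrt{Y_{j,u}}+|g|e^{j/2}$. A union bound shows that, with probability at least $1-18/\nu$,

$$r(J_u)\le\big(\sqrt{Y_{j,u}}+|g|e^{j/2}\big)^2+1\qquad\text{for all }u\in[L].\tag{12}$$

Set $\omega=\nu^6/\sqrt n$. Call a value of $W$ *typical* if

$$\big\langle\mathrm{KL}(P_i\|\mathcal N(M,I))\big\rangle_N\le\omega^2,\qquad\|\zeta\|\le\omega,\qquad g^2e^j\le\sqrt{w\nu}.$$

By (10), (11) and $\mathbb E[g^2e^j]\le2w=o(\sqrt{w\nu})$, this holds with probability $1-o(1)$. Call $W$ *quiet* if it is typical and $r(J_u)\le(1-\delta)(A+u)$ for all $u\in[L]$. We will show that quiet values have probability $o(1)$.

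*Step 3: Quiet values are nearly indistinguishable.* Take two quiet values $W,W'$ with the same $(F,K)$, and mark the quantities of $W'$ by primes. Let

$$D_t^2=\sum_{s\in J_L,\,s<t}(M_s-M_s')^2,\qquad\hat r_t=\frac{r_t+r_t'}2.$$

Restrict $P_i$ and $P_i'$ to the coordinates before $t$. By (F3), their Hellinger distances have root mean square over $N$ at most $D_t/2+2\omega$. Applying (F4) to $b_t^i$ gives $|p_t-p_t'|\le(D_t+4\omega)\sqrt{\hat r_t}$. Therefore

$$|M_t-M_t'|\le(D_t+4\omega)\sqrt{\hat r_t}+f_t,\qquad f_t=\lambda|g-g'|+|\zeta_t-\zeta_t'|.$$

Square this using $(\alpha+\beta+\gamma)^2\le(1+\delta)\alpha^2+2(1+1/\delta)(\beta^2+\gamma^2)$. The quantity $Z_t=D_t^2+32\omega^2/\delta$ then satisfies

$$Z_{t+1}\le e^{(1+\delta)\hat r_t}Z_t+\frac4\delta f_t^2.\tag{13}$$

Now iterate (13). By quietness, a term entering during $I_{j-u+1}$ is multiplied by at most $e^{(1-\delta^2)(A+u)}$. By typicality, $\|\zeta-\zeta'\|^2\le4\omega^2$ and

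$$\lambda^2(g-g')^2|I_{j-u+1}|\le4\nu e^{1-A-u}.$$

Hence, for a constant $C_\delta$ depending only on $\delta$,

$$\|M-M'\|^2\le C_\delta\Big(\omega^2e^{(1-\delta^2)(A+L)}+\nu\sum_{u=1}^Le^{-\delta^2(A+u)}\Big)\le C_\delta(\nu^{13}+2\nu^2)e^{-\delta^2A}=o(1),$$

where we used (8). For large $n$, (F3) now gives

$$\big\langle H^2(P_i,P_i')\big\rangle_N^{1/2}\le\tfrac14.\tag{14}$$

*Step 4: Quiet values are rare.* By regularity, some fixed round $t\in I_j$ has $\mathbb E\langle(a_t-g)^2\rangle\le4vy^{-1/4}$. Put $\sigma^2=vy^{-1/8}$, and call $W$ *accurate* if

$$\Big\langle\int(a_t^i-g)^2dP_i\Big\rangle_N\le\sigma^2.$$

Since $N$ is uniform and independent of the process, Markov's inequality shows that this fails with probability at most $4y^{-1/8}$.

Suppose that $W,W'$ are quiet and accurate and have the same $(F,K)$. Apply (F4) and (14) to $\psi_i=a_t^i-g$. This gives

$$|g-g'|\le2\sigma+\frac{\sqrt2}4\sqrt{\sigma^2+(\sigma+|g-g'|)^2}\le3\sigma+\frac12|g-g'|.$$

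So, for fixed $(F,K)$, all quiet and accurate values have $g$ in one interval of length $6\sigma$. Given $(F,K)$, the law of $g$ is $\mathcal N(0,v)$, and this interval has probability at most $6\sigma/\sqrt{2\pi v}\le3y^{-1/16}$. Thus $W$ is quiet with probability $o(1)$.

With probability $1-o(1)$, then, $W$ is typical but not quiet, and (12) holds. On this event some $u\in[L]$ satisfies

$$(1-\delta)(A+u)<\big(\sqrt{Y_{j,u}}+(w\nu)^{1/4}\big)^2+1.$$

By (8), $\sqrt{w\nu}=o(A)$ and $A\to\infty$. Hence $Y_{j,u}\ge(1-2\delta)(A+u)$ for large $n$. □

### B.5 Proof of Theorem 3

Write $\Phi=\log n/\log(1+x)$. By passing to subsequences, it suffices to control $R^*/\Phi$ along sequences of the following three types.

*Case 1: $n$ is fixed.* Theorems 5 and 8 give $1/(n\lambda^2)\le R^*\le2/\lambda^2$. Since $x$ is bounded, $\Phi$ also has order $1/\lambda^2$.

*Case 2: $n\to\infty$ and $x\to\infty$.* Take $\kappa=1$ and $q=x/\log x$. Then $q\to\infty$, $c_q=O(1)$ and $\Lambda\le(1+o(1))\log n$. Also $\sqrt q\ge\lambda\sqrt{n/2}$, so the condition of Theorem 7 holds for large $n$. Since $q/(n\lambda^2)=o(\log n)$ and $\log q\sim\log x$, we obtain $R^*\le(1+o(1))\Phi$.

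For the lower bound, pass to a subsequence on which $\log(1/\lambda)/\log n$ converges. If the limit is positive, apply Theorem 9. If it is zero, then $\Phi\to1$ and Theorem 8 applies.

*Case 3: $n\to\infty$ and $x\to x_0<\infty$.* Here $\lambda\to0$, so any fixed $q$ and $\kappa$ eventually satisfy the condition of Theorem 7. Moreover,

$$n\lambda^2\Lambda=\frac x{\log n}\Big(\log\frac{n\log n}x+O(1)\Big)\longrightarrow x_0.$$

Theorems 7 and 8 give

$$1\le n\lambda^2R^*\le\frac{x_0+(1+1/\kappa)(q-1)}{\log q}+o(1).$$

Since $n\lambda^2\Phi=x/\log(1+x)$, the ratio $R^*/\Phi$ stays bounded away from zero and infinity. If $x_0=0$, letting $\kappa\to\infty$ and $q\downarrow1$ shows that it tends to one. □
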